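\documentclass[reqno,12pt,letterpaper]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{prop}{Proposition}[section]
\newtheorem{theorem}[prop]{Theorem}
\newtheorem{lemma}[prop]{Lemma}
\newtheorem{defi}[prop]{Definition}
\newtheorem{rem}[prop]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\vp}{\varphi}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{Complex stable phase retrieval is determined by moduli}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We show that a subspace of a complex Banach lattice does stable phase retrieval if and only if the amplitude $|f|$ of its normalized elements is a Lipschitz function of the intensity $|f|^2$. Stability therefore depends only on the set of moduli of the subspace. Without stability, the modulus of continuity of this function is at least of order $\delta\log(1/\delta)$, and this bound is attained in $L_1$. We also show that no functional calculus expression in finitely many moduli can replace this condition. Finally, we construct two nonseparable closed subspaces of a $C(K)$-space with the same set of moduli, only one of which does phase retrieval.
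\end{abstract}

\maketitle

\section{Introduction}

In many experiments a detector records the size of a complex signal $f$ and loses its phase. The record may be given as the amplitude $|f|$ or as the intensity $|f|^2$. Phase retrieval asks whether $f$ can be reconstructed from it, up to a unimodular scalar, when $f$ is known to lie in a given subspace. The stable version asks that errors in the record cause at most proportional errors in the reconstruction. The problem was studied for frames in \cite{BCE}, and for subspaces of general Banach lattices in \cite{FOPT}.

Throughout, $X$ is a complex Banach lattice. Any finitely many vectors of $X$ lie in a principal ideal, which Kakutani's theorem identifies with a space $C(K)$ \cite[Theorem 2.1.3]{MN}. Continuous positively homogeneous expressions in these vectors are computed pointwise on $K$, and uniform convergence on $K$ implies convergence in $X$. All our pointwise arguments are to be read in this way. For $1\le p\le\infty$, the lattice $X$ is \emph{$p$-convex with constant $M$} if
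\[
\Bigl\|\Bigl(\sum|x_j|^p\Bigr)^{1/p}\Bigr\|\le M\Bigl(\sum\|x_j\|^p\Bigr)^{1/p}
\]
for all finite families, with maxima when $p=\infty$. Every Banach lattice is $1$-convex, $L_p$ is $p$-convex and $C(K)$ is $\infty$-convex, all with $M=1$. See \cite[Section 1.d]{LT} for these notions.

For $f,g\in X$ we write
\begin{align*}
D(f,g)&=\min_{|\lambda|=1}\|f-\lambda g\|, & A(f,g)&=\bigl\||f|-|g|\bigr\|,\\
N(f,g)&=\max\{\|f\|,\|g\|\}, & I(f,g)&=\Bigl\|\bigl||f|^2-|g|^2\bigr|^{1/2}\Bigr\|^2 .
\end{align*}
Thus $A$ compares amplitudes and $I$ compares intensities. In $L_p$ one has $I(f,g)=\||f|^2-|g|^2\|_{p/2}$. Subspaces are assumed to be nonzero, but need not be closed. A subspace $E$ does \emph{phase retrieval (PR)} if $A(f,g)=0$ implies $D(f,g)=0$ for $f,g\in E$. It does \emph{stable phase retrieval (SPR)} if $D\le CA$ on $E\times E$ for some $C$. The least such constant is denoted by $C(E)\in[1,\infty]$. The \emph{set of moduli} of $E$ is
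\[
|E|=\{|f|:f\in E\}.
\]

For real scalars, SPR can be read off from $|E|$. The characterization of complex SPR by Cam\'u\~nez, Garc\'ia-S\'anchez and de Hevia \cite{CGH} uses phases as well. This note determines how far they can be removed from it.

In Section \ref{sect: characterization} we prove that $E$ does SPR if and only if $NA\le LI$ on $E\times E$ for some constant $L$ (Theorem \ref{thm: main}). This condition involves only moduli. The proof rests on a lower bound for the amplitude error that a small intensity error can produce when SPR fails. We also show that $|E|$ determines $C(E)$ up to a fixed power (Theorem \ref{thm: polynomial}).

Section \ref{sect: limits} contains the examples. The estimates in Theorem \ref{thm: main} are sharp in every $L_p[0,1]$, up to constants depending on $p$ (Proposition \ref{prop: sharp}). Unlike in the real case, SPR cannot be tested by one expression in finitely many moduli (Theorem \ref{thm: no finite test}). PR itself is not determined by $|E|$, even for closed subspaces, although our example is nonseparable (Theorem \ref{thm: same moduli}).

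\section{A characterization in terms of moduli}\label{sect: characterization}

Freeman, Oikhberg, Pineau and Taylor \cite[Theorem 3.4]{FOPT} proved that a subspace $E$ of a real Banach lattice does SPR if and only if
\begin{equation}\label{eq: real}
\inf\bigl\{\||u|\wedge|v|\|:u,v\in S_E\bigr\}>0 .
\end{equation}
Bilokopytov \cite[Proposition 3.4]{B} showed that this infimum equals $1/C(E)$. For complex scalars, \eqref{eq: real} is necessary but not sufficient. According to \cite[Theorem 2.7]{CGH}, a complex subspace fails SPR exactly when there are $m>0$ and $u_n,v_n\in S_E$ such that
\[
\bigl\||\re(u_n\overline{v_n})|^{1/2}\bigr\|\to0\qquad\text{and}\qquad D(u_n,v_n)\ge m .
\]
The first quantity is $\frac12I(u_n+v_n,u_n-v_n)^{1/2}$, which is why we work with $I$. The second cannot be computed from the moduli of the two vectors, and \cite[Remark 2.8]{CGH} shows that it cannot simply be omitted.

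Stability for amplitudes has been compared with stability for intensities before. See Balan and Zou \cite{BZ} for finite frames, and Needell, Plan, Szczepanski and Y{\i}lmaz \cite[Corollary 1.10]{NPSY} for operator measurements on Hilbert spaces. Those results compare each kind of data with a distance between signals. The implication $(1)\Rightarrow(2)$ of Theorem \ref{thm: main} is of that type and is essentially known. Our contribution is the converse, in which the two kinds of data are compared only with each other. We have not found it in the literature, even for finite frames.

\begin{defi}
For a subspace $E$ of $X$ and $\delta>0$, let
\[
\omega_E(\delta)=\sup\{A(f,g):f,g\in E,\ N(f,g)=1,\ I(f,g)\le\delta\}.
\]
Let $L(E)=\sup_{\delta>0}\omega_E(\delta)/\delta$, the least $L\in[1,\infty]$ such that $NA\le LI$ on $E\times E$.
\end{defi}

Both $\omega_E$ and $L(E)$ depend only on $|E|$. We write $\lesssim$ and $\asymp$ for inequalities and equivalences with absolute constants, and add a subscript $p$ when the constants depend on $p$.

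For a quadratic expression $q$ in finitely many vectors, put $[q]=\||q|^{1/2}\|^2$. This quantity is monotone in $|q|$ and homogeneous, and $[q+q']\le2([q]+[q'])$. Also $[xy]\le\|x\|\|y\|$ for $x,y\ge0$, by \cite[Proposition 1.d.2(i)]{LT}. In particular,
\begin{equation}\label{eq: trivial}
A\le D\qquad\text{and}\qquad A^2\le I\le2NA,
\end{equation}
so that $\omega_E(\delta)\le\sqrt\delta$ for every $E$.

Our first tool is the orthogonal reduction of \cite{AAFG} and \cite[Theorem 3.10]{FOPT}; see also \cite[Theorem 1.8]{NPSY}. We prove a version that controls $A$ and $I$ together.

\begin{lemma}\label{lem: reduction}
If $D(f,g)>0$, there are $f',g'\in\spn\{f,g\}$ with $D(f',g')\ge1$, $\|f'\|^2+\|g'\|^2\le2$ and
\[
A(f',g')\le\frac{\sqrt2\,A(f,g)}{D(f,g)},\qquad I(f',g')\le\frac{2\,I(f,g)}{N(f,g)D(f,g)} .
\]
Consequently, every subspace $E$ that does SPR satisfies
\begin{equation}\label{eq: intensity SPR}
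ND\le2C(E)^2I\quad\text{on }E\times E .
\end{equation}
\end{lemma}

\begin{proof}
John's theorem gives a Hilbert norm on $\spn\{f,g\}$ with $\|\cdot\|\le\|\cdot\|_H\le\sqrt2\|\cdot\|$. Multiply $g$ by a unimodular scalar so that $\langle f,g\rangle\ge0$. Set $u=(f+g)/2$, $v=(f-g)/2$, $\alpha=\|u\|_H$ and $\beta=\|v\|_H$. Then $\langle u,v\rangle$ is real, $\alpha\ge\beta\ge D(f,g)/2$ and $\alpha\ge N(f,g)/2$. Define
\[
f'=\frac1{\sqrt2}\Bigl(\frac u\alpha+\frac v\beta\Bigr),\qquad g'=\frac1{\sqrt2}\Bigl(\frac u\alpha-\frac v\beta\Bigr).
\]
These vectors are orthogonal and $\|f'\|_H^2+\|g'\|_H^2=2$, which gives the first two assertions. Pointwise,
\[
|f'|^2-|g'|^2=\frac{|f|^2-|g|^2}{2\alpha\beta},\qquad |f'|+|g'|\ge\frac{|f|+|g|}{\sqrt2\,\alpha}.
\]
The inequality holds because $\sigma\mapsto|u+\sigma v|+|u-\sigma v|$ is even and convex, and $\alpha/\beta\ge1$. The identity gives the bound for $I$. Dividing it by the inequality gives the bound for $A$.

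If $f,g\in E$, then $1\le C(E)^2A(f',g')^2\le C(E)^2I(f',g')$, and \eqref{eq: intensity SPR} follows.
\end{proof}

We now fix some notation for the main argument. Suppose that $\eta>0$ and $C(E)>\sqrt2/\eta$. By Lemma \ref{lem: reduction}, there are $f,g\in E$ with $D(f,g)\ge1$, $\|f\|+\|g\|\le2$ and $A(f,g)\le\eta$. For $\lambda$ in the unit circle $\T$, put
\[
s=|f|+|g|,\qquad d=\bigl||f|-|g|\bigr|,\qquad a_\lambda=f-\lambda g,\qquad b_\lambda=f+\lambda g .
\]
Then
\begin{equation}\label{eq: setup}
1\le\|a_\lambda\|,\ \|b_\lambda\|,\ \|s\|\le2\qquad\text{and}\qquad\|d\|\le\eta .
\end{equation}
Since $\re(a_\lambda\overline{b_\lambda})=|f|^2-|g|^2$, for real $\sigma$ we have
\begin{equation}\label{eq: segment}
|a_\lambda+\sigma b_\lambda|^2=|a_\lambda|^2+\sigma^2|b_\lambda|^2+2\sigma\bigl(|f|^2-|g|^2\bigr).
\end{equation}
At a given point of $K$, let $\vp\in(-\pi,\pi]$ be the argument of $\lambda g\overline f$, or of $\lambda$ if $g\overline f$ vanishes there. When $\lambda$ is uniformly distributed, so is $\vp$. We have
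\begin{equation}\label{eq: ellipse}
|a_\lambda|^2=s^2\sin^2\tfrac\vp2+d^2\cos^2\tfrac\vp2,\qquad |b_\lambda|^2=s^2\cos^2\tfrac\vp2+d^2\sin^2\tfrac\vp2 .
\end{equation}
In particular, $|a_\lambda|\le d+s|\vp|/2$ and $s\cos(\vp/2)\le|b_\lambda|\le s$.

To see the idea, suppose that $|f|=|g|$. By \eqref{eq: segment}, passing from $a_\lambda$ to $a_\lambda+tb_\lambda$ changes the intensity by order $t^2$. Near a zero of $a_\lambda$, it changes the amplitude by order $t$. The norm of $X$ may hardly see this region for a given $\lambda$, so we average over $\lambda$.

The averaging uses the following fact. If $X$ is $p$-convex with constant $M$, and $G_\lambda\ge0$ is jointly continuous on $\T\times K$, then
\begin{equation}\label{eq: average}
\Bigl\|\Bigl(\int_\T G_\lambda^p\,d\lambda\Bigr)^{1/p}\Bigr\|\le M\max_{\lambda\in\T}\|G_\lambda\| .
\end{equation}
Here $d\lambda$ is normalized, and a supremum is meant if $p=\infty$. To prove \eqref{eq: average}, apply $p$-convexity to the Riemann sums, which converge uniformly on $K$.

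For $0<t\le1$, define
\[
\rho_1(t)=\log(2/t),\qquad \rho_p(t)=t^{\frac1p-1}\quad(1<p\le\infty).
\]

\begin{prop}[Lower bound]\label{prop: lower}
Let $X$ be $p$-convex with constant $M$, where $1\le p\le\infty$, and let $E$ be a subspace of $X$. If $0<t\le1$ and $C(E)\ge3/t$, then
\[
\omega_E(6t^2)\gtrsim M^{-1}\,t^2\rho_p(t).
\]
\end{prop}

\begin{proof}
Use the notation above with $\eta=t/2$. By \eqref{eq: setup} and \eqref{eq: segment}, for every $\lambda$ and both signs,
\begin{equation}\label{eq: small I}
I(a_\lambda\pm tb_\lambda,a_\lambda)\le\bigl[s(t^2s+2td)\bigr]\le2(2t^2+2t\eta)=6t^2 .
\end{equation}
Let
\[
G_\lambda=\bigl||a_\lambda+tb_\lambda|-|a_\lambda|\bigr|+\bigl||a_\lambda-tb_\lambda|-|a_\lambda|\bigr| .
\]
Adding \eqref{eq: segment} for $\sigma=t$ and $\sigma=-t$, and factoring the differences of squares, we obtain
\[
2t^2|b_\lambda|^2\le G_\lambda\bigl(2|a_\lambda|+t|b_\lambda|\bigr).
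\]
At a point where $d\le ts$ and $|\vp|\le\pi/2$, \eqref{eq: ellipse} gives $2|b_\lambda|^2\ge s^2$ and $2|a_\lambda|+t|b_\lambda|\le s(3t+|\vp|)$. Put $w=(s-d/t)^+$, which vanishes where $d>ts$. Then, at every point,
\[
G_\lambda\ge\frac{t^2w}{3t+|\vp|}\qquad\text{whenever }|\vp|\le\pi/2 .
\]
For $p=1$ we use
\[
\frac1{2\pi}\int_{-\pi/2}^{\pi/2}\frac{d\vp}{3t+|\vp|}=\frac1\pi\log\Bigl(1+\frac\pi{6t}\Bigr)\gtrsim\rho_1(t),
\]
and for $p>1$ we keep only the range $|\vp|\le t$. In both cases,
\[
\Bigl(\int_\T G_\lambda^p\,d\lambda\Bigr)^{1/p}\gtrsim t^2\rho_p(t)\,w .
\]
Moreover $\|w\|\ge\|s\|-\|d\|/t\ge1/2$. By \eqref{eq: average}, there are $\lambda$ and a sign for which
\[
A(a_\lambda\pm tb_\lambda,a_\lambda)\gtrsim M^{-1}t^2\rho_p(t).
\]
This pair has $1\le N\le4$. Dividing both vectors by $N$ and using \eqref{eq: small I} completes the proof.
\end{proof}

\begin{theorem}[Stable phase retrieval from moduli]\label{thm: main}
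For a subspace $E$ of a complex Banach lattice $X$, the following are equivalent:
\begin{enumerate}
\item $E$ does SPR.
\item There is $L$ such that, for all $f,g\in E$,
\[
\max\{\|f\|,\|g\|\}\,\bigl\||f|-|g|\bigr\|\le L\,\Bigl\|\bigl||f|^2-|g|^2\bigr|^{1/2}\Bigr\|^2 .
\]
\item $\displaystyle\liminf_{\delta\to0}\frac{\omega_E(\delta)}{\delta\log(1/\delta)}=0$.
\end{enumerate}
If $X$ is $p$-convex with constant $M$ for some $1<p\le\infty$, they are also equivalent to:
\begin{enumerate}\setcounter{enumi}{3}
\item $\displaystyle\liminf_{\delta\to0}\ \delta^{-\frac12-\frac1{2p}}\,\omega_E(\delta)=0$.
\end{enumerate}
Moreover,
\begin{equation}\label{eq: constants}
\log(1+C(E))\lesssim L(E)\le2C(E)^2,
\end{equation}
and in the $p$-convex case $L(E)\gtrsim M^{-1}C(E)^{1-1/p}$.
\end{theorem}

\begin{proof}
$(1)\Rightarrow(2)$ Since $A\le D$, \eqref{eq: intensity SPR} gives $L(E)\le2C(E)^2$.

\smallskip\noindent$(2)\Rightarrow(3),(4)$ Both follow from $\omega_E(\delta)\le L\delta$.

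\smallskip\noindent$(3)\Rightarrow(1)$ and $(4)\Rightarrow(1)$ If $C(E)=\infty$, Proposition \ref{prop: lower} applies with $t=\sqrt{\delta/6}$ for every $\delta<1$. With $p=1$ and $M=1$ it gives $\omega_E(\delta)\gtrsim\delta\log(1/\delta)$. In the $p$-convex case it gives $\omega_E(\delta)\gtrsim M^{-1}\delta^{\frac12+\frac1{2p}}$.

\smallskip
It remains to bound $L(E)$ from below. If $3\le C(E)<\infty$, take $t=3/C(E)$ in Proposition \ref{prop: lower}. If $C(E)<3$, use $L(E)\ge1$. If $C(E)=\infty$, we have just seen that $L(E)=\infty$.
\end{proof}

The theorem exhibits a gap. In $L_2$, for instance, if the amplitude is a H\"older function of the intensity on the normalized elements of $E$, with any exponent above $3/4$, then it is Lipschitz and $E$ does SPR. This differs from the equivalence of H\"older and Lipschitz SPR in \cite[Section 3.2]{FOPT}, whose hypothesis already controls $D$.

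It follows from Theorem \ref{thm: main} that if $|F|\subseteq|E|$ and $E$ does SPR, then so does $F$. The bound for $C(F)$ given by \eqref{eq: constants} is exponential in $C(E)^2$. Comparing three moduli instead of two gives a polynomial bound.

\begin{theorem}\label{thm: polynomial}
If $E$ and $F$ are subspaces of a complex Banach lattice and $|F|\subseteq|E|$, then $C(F)\lesssim C(E)^5$.
\end{theorem}

\begin{proof}
Assume that $C(E)<\infty$ and set $B=2C(E)^2\ge2$. Let $e_0,e_1,e_2\in E$ with $\|e_1\|\ge1/2$, and put
\[
r=\max\{I(e_0,e_1),I(e_2,e_1)\},\qquad \tau=\bigl[|e_0|^2-2|e_1|^2+|e_2|^2\bigr].
\]
We first claim that
\begin{equation}\label{eq: convexity}
\bigl\|(2|e_1|-|e_0|-|e_2|)^+\bigr\|\lesssim B\tau+B^3r^2 .
\end{equation}
By \eqref{eq: intensity SPR}, we may multiply $e_0$ and $e_2$ by unimodular scalars so that $h_j=e_j-e_1$ satisfies $\|h_j\|\le2Br$ for $j=0,2$. With $h=h_0+h_2$,
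\[
|e_0|^2-2|e_1|^2+|e_2|^2=2\re(\overline{e_1}h)+|h_0|^2+|h_2|^2 .
\]
Hence the vectors $x_\pm=2e_1\pm h$ satisfy
\[
I(x_+,x_-)=8[\re(\overline{e_1}h)]\lesssim\tau+B^2r^2 .
\]
As $N(x_+,x_-)\ge1$, \eqref{eq: intensity SPR} gives $A(x_+,x_-)\lesssim B\tau+B^3r^2$. Finally, $x_+=e_0+e_2$ and $4|e_1|\le|x_+|+|x_-|$, so
\[
2|e_1|-|e_0|-|e_2|\le2|e_1|-|x_+|\le\tfrac12(|x_-|-|x_+|).
\]
This proves the claim.

Now let $0<t\le1/4$ and $0<\eta\le t/32$, and suppose that $C(F)>\sqrt2/\eta$. Choose $f,g\in F$ as in \eqref{eq: setup}. For each $\lambda$ there are $e_j\in E$ with
\[
|e_j|=|a_\lambda+\sqrt j\,t\,b_\lambda|,\qquad j=0,1,2 .
\]
Then $\|e_1\|\ge1/2$, and \eqref{eq: segment} gives $r\lesssim t^2$ and $\tau\lesssim t\eta$. By \eqref{eq: convexity}, the element $G_\lambda=(2|e_1|-|e_0|-|e_2|)^+$ satisfies
\[
\|G_\lambda\|\lesssim Bt\eta+B^3t^4 .
\]
On the other hand, $G_\lambda\ge(2-\sqrt2)\,t|b_\lambda|-4|a_\lambda|$ by the triangle inequality. When $|\vp|\le t/8$, \eqref{eq: ellipse} therefore gives $G_\lambda\ge(ts/4-4d)^+$. The last element has norm at least $t/4-4\eta\ge t/8$. Applying \eqref{eq: average} with $p=1$, we get $\max_\lambda\|G_\lambda\|\ge t^2/(64\pi)$. Thus, for an absolute constant $\kappa\ge1$,
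\[
t^2\le\kappa\,(Bt\eta+B^3t^4).
\]
This is false for the admissible values $t=\frac12(\kappa B^3)^{-1/2}$ and $\eta=t/(32\kappa B)$. For these values we must have $C(F)\le\sqrt2/\eta\lesssim B^{5/2}$.
\end{proof}

\section{Limits of the characterization}\label{sect: limits}

We begin with the constants. The next result shows that the thresholds in conditions (3) and (4) of Theorem \ref{thm: main} are exact. It also shows that the logarithm in \eqref{eq: constants} is necessary.

\begin{prop}\label{prop: sharp}
Let $1\le p\le\infty$. The complex lattice $L_p[0,1]$ contains two-dimensional subspaces $E_\eps$, for $0\le\eps\le1$, and $F_\eps$, for $0<\eps\le1$, such that:
\begin{enumerate}
\item $E_0$ fails PR, and $\omega_{E_0}(\delta)\lesssim_p\delta\rho_p(\sqrt\delta)$ for $0<\delta\le1$.
\item For $\eps>0$, $C(E_\eps)\asymp1/\eps$ and $L(E_\eps)\asymp_p\rho_p(\eps)$.
\item $C(F_\eps)\asymp1/\eps$ and $L(F_\eps)\asymp1/\eps^2$.
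\end{enumerate}
\end{prop}

\begin{proof}
We use the following inequality for $x,y\in\C^2$, with the Hilbert--Schmidt norm on matrices:
\begin{equation}\label{eq: matrices}
\|xx^*-yy^*\|^2=|x|^4+|y|^4-2|\langle x,y\rangle|^2\ge\tfrac12\bigl(|x|^2+|y|^2\bigr)\min_{|\lambda|=1}|x-\lambda y|^2 .
\end{equation}

(1) and (2). Replace $[0,1]$ by the isomorphic probability space $[-\pi,\pi]\times\{0,1\}$. Put $r_j=1+j\eps$, $z(\theta,j)=r_je^{i\theta}$ and $E_\eps=\spn\{1,z\}$. Since $A(1,z)\le\eps$ and $D(1,z)\ge1$, the space $E_0$ fails PR, and $C(E_\eps)\ge1/\eps$ for $\eps>0$.

Let $f=x_1+x_2z$ and $g=y_1+y_2z$ satisfy $\|g\|\le\|f\|=1$ and $I(f,g)\le\delta$. Note that $|x|\asymp1$. We have
\[
q:=|f|^2-|g|^2=P+r_j^2Q+2r_j\re(Re^{i\theta}),
\]
where $P,Q$ are the diagonal entries of $xx^*-yy^*$ and $R=\overline{x_1}x_2-\overline{y_1}y_2$. On trigonometric polynomials of degree at most one, the $L_{1/2}$ quasi-norm is equivalent to the supremum norm. Hence
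\[
\|q\|_\infty\lesssim\|q\|_{1/2}\le\|q\|_{p/2}\le\delta .
\]
It follows that $|P+Q|$, $|P+r_1^2Q|$ and $|R|$ are all $\lesssim\delta$. If $\eps>0$, then $\|xx^*-yy^*\|\lesssim\delta/\eps$, and \eqref{eq: matrices} gives $\lambda\in\T$ with
\[
\|f-\lambda g\|_\infty\lesssim\delta/\eps .
\]
Taking $\delta=I(f,g)\le2A(f,g)$ shows that $C(E_\eps)\lesssim1/\eps$.

Pointwise, $||f|-|g||$ is at most each of $|q|/|f|$, $|q|^{1/2}$ and $|f-\lambda g|$. Therefore, also when $\eps=0$,
\[
\bigl||f|-|g|\bigr|\lesssim\frac{\delta}{\max\{|f|,\sqrt\delta,\eps\}} .
\]
As in \eqref{eq: ellipse}, there is $\theta_0$ with $|f(\theta,j)|\gtrsim|\sin\frac{\theta-\theta_0}2|$. Integration gives
\[
\omega_{E_\eps}(\delta)\lesssim_p\delta\,\rho_p\bigl(\max\{\sqrt\delta,\eps\}\bigr),\qquad0<\delta\le1 .
\]
This proves (1). Since $\omega_{E_\eps}(\delta)\le\sqrt\delta\le\delta$ for $\delta\ge1$, it also gives $L(E_\eps)\lesssim_p\rho_p(\eps)$. The reverse inequality follows from Theorem \ref{thm: main}.

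\smallskip
(3) In a sublattice isometric to $\ell_p^4$, let
\[
F_\eps=\bigl\{\bigl(x_1,\,x_2,\,\eps(x_1+x_2),\,\eps(x_1+ix_2)\bigr):x\in\C^2\bigr\}.
\]
For $\eps=1$, the four intensities determine $xx^*$ linearly. So \eqref{eq: matrices} and \eqref{eq: trivial} give $C(F_1)\lesssim1$. Passing from $F_1$ to $F_\eps$ does not increase $D$ and multiplies $A$ by at least $\eps$. Hence $C(F_\eps)\lesssim1/\eps$. The vectors given by $x=(1,0)$ and $y=(1,\eps^2)$ have $N\ge1$, $A\ge\eps^2$ and $I\lesssim\eps^4$. Thus $L(F_\eps)\gtrsim\eps^{-2}$, and $L\le2C^2$ gives the remaining estimates.
\end{proof}

The other two examples come from one construction, which adds prescribed moduli to a subspace while preserving PR. Independent random variables were used to build subspaces doing SPR in \cite{CDFF,CPT}. Our subspaces consist of analytic martingales, and the use of Jensen's formula below is standard in that theory; see \cite{G}.

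Let $\Gamma$ be an ordinal, and let $(\xi_\gamma)_{\gamma<\Gamma}$ be the coordinate functions on $\T^\Gamma$. Suppose that functions $m_\gamma\ge0$ in $C(\T^\Gamma)$ are chosen recursively. Put $e_\gamma=m_\gamma\xi_\gamma$ and, for $\beta\le\Gamma$,
\[
U_\beta=\overline{\spn}\{e_\gamma:\gamma<\beta\},\qquad W_\beta=U_\beta+\C1,
\]
with closure in the supremum norm. We call the choice \emph{admissible} if, for every $\gamma$,
\[
m_\gamma=0\qquad\text{or}\qquad m_\gamma\in|W_\gamma|\setminus|U_\gamma| .
\]
Then the functions in $W_\beta$ depend only on the coordinates below $\beta$, and $U_\beta$ consists of those with mean zero.

\begin{lemma}\label{lem: phases}
For every admissible choice, $U_\Gamma$ does PR.
\end{lemma}

\begin{proof}
We prove the following statement by transfinite induction on $\beta\le\Gamma$.
\begin{quote}
$(S_\beta)$ If $f,g\in W_\beta$ and $|f|=|g|$ on a nonempty open set $V$, then $|f|=|g|$ everywhere. If in addition $f,g\in U_\beta$, then $D(f,g)=0$.
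\end{quote}
The case $\beta=0$ is clear. Taking $g=0$ in $(S_\beta)$ shows that a nonzero element of $W_\beta$ cannot vanish on a nonempty open set.

\smallskip\noindent\emph{Successor step.} Let $\beta=\gamma+1$. We may assume that $m=m_\gamma\ne0$. Write $f=f_0+ae_\gamma$ and $g=g_0+be_\gamma$, with $f_0,g_0\in W_\gamma$. As a function of $\xi_\gamma$, the difference $|f|^2-|g|^2$ is a trigonometric polynomial of degree at most one. If it vanishes on an arc, its coefficients vanish. So on some nonempty open set $V'$,
\begin{equation}\label{eq: coefficients}
m\,(\overline af_0-\overline bg_0)=0,\qquad|f_0|^2+|a|^2m^2=|g_0|^2+|b|^2m^2 .
\end{equation}
By $(S_\gamma)$, the set where $m\neq0$ is dense. Hence $\overline af_0-\overline bg_0$ vanishes on $V'$, and therefore everywhere.

If $a=b=0$, we apply $(S_\gamma)$. Otherwise, by symmetry, $a\neq0$ and $c=b/a$ has $|c|\le1$. Then $f_0=\overline cg_0$, and the second equation in \eqref{eq: coefficients} becomes
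\[
(1-|c|^2)\bigl(|a|^2m^2-|g_0|^2\bigr)=0\quad\text{on }V'.
\]
If $|c|=1$, then $g=cf$ and we are done. If $|c|<1$, then $|g_0|=|a|m$ on $V'$. Since $|a|m\in|W_\gamma|$, this holds everywhere by $(S_\gamma)$. So \eqref{eq: coefficients} holds everywhere, and $|f|=|g|$. This last case cannot occur when $g\in U_\beta$, because it would give $m=|g_0/a|\in|U_\gamma|$.

\smallskip\noindent\emph{Limit step.} Let $\beta$ be a limit ordinal, and let $P_\alpha$ denote integration over the coordinates $\gamma\ge\alpha$. This contraction fixes $1$ and the $e_\gamma$ with $\gamma<\alpha$, and annihilates the other $e_\gamma$. Hence $P_\alpha f\in W_\alpha$, and $P_\alpha f\to f$ uniformly as $\alpha\uparrow\beta$. Moreover,
\begin{equation}\label{eq: analytic}
P_\alpha\bigl((f-P_\alpha f)^n\bigr)=0\qquad(n\ge1).
\end{equation}
Indeed, by approximation it suffices to consider a product of functions $e_\gamma$ with $\gamma\ge\alpha$. If $\gamma$ is the largest index that occurs, the product is a positive power of $\xi_\gamma$ times a function of earlier coordinates. Its integral in $\xi_\gamma$ is zero.

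Shrink $V$ to a basic open set on which either $f=0$ or $\inf_V|f|>0$. Since $f$ and $g$ depend only on coordinates below $\beta$, we may then assume that $V$ restricts only finitely many coordinates, all below $\beta$. Take $\alpha<\beta$ beyond these coordinates.

If $f=g=0$ on $V$, then $P_\alpha f=P_\alpha g=0$ on $V$. In the other case, for all large $\alpha<\beta$ we have $|f-P_\alpha f|\le\frac12|P_\alpha f|$ on $V$. There the series
\[
\log|f|=\log|P_\alpha f|+\re\sum_{n\ge1}\frac{(-1)^{n-1}}n\Bigl(\frac{f-P_\alpha f}{P_\alpha f}\Bigr)^n
\]
converges uniformly, and \eqref{eq: analytic} gives $P_\alpha\log|f|=\log|P_\alpha f|$ on $V$. The same holds for $g$.

In both cases, $|P_\alpha f|=|P_\alpha g|$ on $V$ for all large $\alpha<\beta$. By $(S_\alpha)$ this holds everywhere, and $D(P_\alpha f,P_\alpha g)=0$ if $f,g\in U_\beta$. Letting $\alpha\uparrow\beta$ proves $(S_\beta)$.
\end{proof}

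Condition \eqref{eq: real} tests real SPR with a single expression in two moduli. Theorem \ref{thm: main} instead compares the rates at which two quantities tend to zero. For complex scalars, no test of the first kind exists, however many moduli are allowed.

\begin{theorem}\label{thm: no finite test}
Let $1\le p\le\infty$. The complex lattice $L_p[0,1]$ has a two-dimensional subspace $F$ failing PR such that every finite subset of $|F|$ is contained in $|E|$ for some finite-dimensional subspace $E$ doing SPR.

Consequently, there are no $k$ and continuous positively homogeneous $h:\R^k\to\R$ such that a finite-dimensional subspace $E$ of $L_p[0,1]$ does SPR exactly when
\begin{equation}\label{eq: test}
\inf\bigl\{\|h(|x_1|,\dots,|x_k|)\|:x_1,\dots,x_k\in S_E\bigr\}>0 .
\end{equation}
\end{theorem}

\begin{proof}
Replace $[0,1]$ by a countable product of circles. The space $F=\spn\{1,\xi_0\}$ fails PR. Given $x_1,\dots,x_k\in F$, take $\Gamma=k+1$ and $m_0=1$, so that $W_1=F$. For $1\le j\le k$, put $m_j=|x_j|$ if $|x_j|\notin|U_j|$, and $m_j=0$ otherwise. This choice is admissible, and every $|x_j|$ belongs to $|U_\Gamma|$.

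By Lemma \ref{lem: phases}, $E=U_\Gamma$ does PR. It is finite-dimensional, so it does SPR in $L_p$. This is \cite[Corollary 3.14]{FOPT}, and it also follows from Lemma \ref{lem: reduction} by compactness.

Suppose that $k$ and $h$ exist. The infimum in \eqref{eq: test} is zero for $F$, and by compactness it is attained at some $x_1,\dots,x_k\in S_F$. The corresponding space $E$ contains unit vectors with the same moduli. So $E$ violates \eqref{eq: test}, although it does SPR.
\end{proof}

A real subspace does PR exactly when it contains no pair of nonzero disjoint vectors \cite[Proposition 2.1]{CGH}, which is again a property of its moduli. Our last example shows that the characterization of complex PR in \cite[Proposition 2.2]{CGH} admits no such improvement. Thus stability is essential in Theorem \ref{thm: main}.

\begin{theorem}\label{thm: same moduli}
There are a compact Hausdorff space $K$ and nonseparable closed subspaces $E\subset F$ of the complex lattice $C(K)$, with $\dim F/E=1$, such that $|E|=|F|$, $E$ does PR and $F$ fails PR.
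\end{theorem}

\begin{proof}
Let $\mathfrak c$ be the cardinality of the continuum. Let $\Gamma$ consist of $\omega_1$ consecutive blocks, each of order type $\mathfrak c$, and let $K=\T^\Gamma$. Suppose that $m_\gamma$ has been chosen for all $\gamma<\beta$, where $\beta$ is the first element of a block. The space $W_\beta$ is the closed span of at most $\mathfrak c$ vectors, so it has cardinality $\mathfrak c$. List it as $(h_\gamma)$, with $\gamma$ running through the block. Successively put $m_\gamma=|h_\gamma|$ if $|h_\gamma|\notin|U_\gamma|$, and $m_\gamma=0$ otherwise. This choice is admissible, and $|h_\gamma|\in|U_{\gamma+1}|$ in either case.

Set $E=U_\Gamma$ and $F=W_\Gamma$. Both are closed, and $E$ is the hyperplane of functions in $F$ with mean zero. By Lemma \ref{lem: phases}, $E$ does PR.

Every $f\in F$ lies in the closed span of $1$ and countably many $e_\gamma$. Hence $f\in W_\beta$ for the first element $\beta$ of some block, and so $|f|\in|E|$. This proves that $|E|=|F|$. In particular, some $e\in E$ has $|e|=1$. As $e$ has mean zero, it is not a multiple of $1$, and $F$ fails PR.

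It remains to check nonseparability. Suppose that $E=U_\beta$ for some $\beta<\Gamma$, as would happen if $E$ were separable. Let $\gamma$ be the least ordinal with $E=U_\gamma$. We show that there is $f\in F$ with $|f|\notin|E|$, a contradiction.

If $\gamma=\alpha+1$, then $m_\alpha\neq0$, and $\alpha>0$ because $|1+\xi_0|\notin|\C\xi_0|$. Write $m_\alpha=|h|$ with $h\in W_\alpha$, and choose $f_0\in W_\alpha\setminus U_\alpha$. Put $f=f_0+e_\alpha$. If $|f|=|g|$ with $g=g_0+be_\alpha\in E$, the successor step of Lemma \ref{lem: phases} gives $f_0=\overline bg_0\in U_\alpha$, which is false.

If $\gamma$ is a limit ordinal, then the indices $\alpha<\gamma$ with $m_\alpha\ne0$ are cofinal in $\gamma$. When $\gamma$ has uncountable cofinality, these give uncountably many nonzero vectors $e_\alpha$ that are orthogonal in $L_2(K)$. Then $E$ is nonseparable, which is all that we need. When $\gamma$ has countable cofinality, choose such indices $\alpha_n\uparrow\gamma$ and put
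\[
f=1+\sum_n2^{-n}\frac{e_{\alpha_n}}{\|e_{\alpha_n}\|}.
\]
If $|f|=|g|$ with $g\in E$, the limit step of Lemma \ref{lem: phases} gives $|P_{\alpha_n+1}f|=|P_{\alpha_n+1}g|$ for large $n$. The coefficient of $e_{\alpha_n}$ in $f$ is nonzero, so the successor step shows that $P_{\alpha_n}f$ is a multiple of $P_{\alpha_n}g$. This is impossible, since their means are $1$ and $0$.
\end{proof}

\begin{rem}
By Theorem \ref{thm: main}, the space $E$ in any example of this kind must fail SPR. In particular, it must be infinite-dimensional. We do not know whether a closed separable example exists, nor whether the exponent $5$ in Theorem \ref{thm: polynomial} can be lowered to $1$.
\end{rem}

\end{document}
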